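\documentclass{llncs}
\usepackage{amsmath, amssymb, hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\sep}{\operatorname{sep}}

\begin{document}

\title{Gaussian Mixture Likelihood Equations Can Be \\
Solved with Certificates for Most Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
The critical points of a Gaussian mixture likelihood are transcendental, so
no ML degree counts them and no algebraic root bound separates them. We prove
substitutes for both, for any fixed dimension and number of components. Let
$N$ data points lie in a ball of radius $R$, in units of a lower bound on the
standard deviations, and let a constant number of them range over a large
grid of mesh at least $2^{-L}$. For most grid positions, the number of
critical mixtures obeying the variance bound is polynomial in $M=R+L+\log N$,
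and their parameters and log-likelihoods are $2^{-{\rm poly}(M)}$ apart. For
$L$-bit data they can then all be listed and ranked, with certified
completeness, in time $N\cdot{\rm poly}(M)$. Without a variance bound, the
same task has polynomial smoothed complexity. Exceptional samples do exist.
\end{abstract}

\section{Introduction}

Our aim is to prove root bounds for the likelihood equations of Gaussian
mixtures, and to use them to find all solutions. Fix positive integers $k$
and $n$. We consider densities on $\RR^n$ and their log-likelihoods,
\[
f_\theta=\sum_{j=1}^r\alpha_j\,\varphi(\,\cdot\,;\mu_j,\Sigma_j)
\quad(1\le r\le k),\qquad
\ell(\theta)=\sum_{i=1}^N\log f_\theta(x_i),
\]
where $\varphi$ is the Gaussian density. The covariance matrices may be
{\em free}, {\em common} to all components, or {\em known} and equal to $I$.

Call $\theta$ {\em proper} if all $\alpha_j>0$ and the pairs
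$(\mu_j,\Sigma_j)$ are distinct. A {\em critical mixture} is a density
$f_\theta$ where $\theta$ is a proper critical point of $\ell$ among the
$r$-component parameters, for some $r\le k$. Every critical point with
positive weights gives one after equal components are merged. A mixture is
{\em wide} if all eigenvalues of all $\Sigma_j$ exceed $1$. This is a
variance floor, normalized by the choice of units. With known covariances,
every mixture counts as wide.

Let $R\ge2$ and $G,L\ge1$ be integers, let $h\ge2^{-L}$, and let
$a_1,\dots,a_N\in\RR^n$. A {\em grid with $K$ moving points} consists of the
$G^{nK}$ samples
\[
x_i\in a_i+h\,\{0,\dots,G-1\}^n\quad(i\le K),\qquad x_i=a_i\quad(i>K).
\]
We require all $a_i$, and the cubes $a_i+[0,Gh]^n$ for $i\le K$, to lie in
the ball $|x|\le R$. Put $M=R+L+\lceil\log N\rceil$.

\begin{theorem}\label{thm:main}
There are constants $K$ and $C$, depending only on $k$ and $n$, with the
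following property. In every grid with $K\le N$ moving points, all but a
fraction $M^C/G$ of the samples satisfy:
\begin{enumerate}
\item[(a)] There are at most $M^C$ wide critical mixtures.
\item[(b)] At each of them, the weights, the distances between the parameters
of different components, and the absolute values of the Hessian eigenvalues
are at least $2^{-M^C}$.
\item[(c)] Any two of them differ by at least $2^{-M^C}$, both in their
parameters and in their log-likelihoods.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:alg}
For fixed $k$ and $n$ there is a deterministic algorithm whose input is
$R$, $L$, a precision $p$, and a sample in the ball $|x|\le R$ with rational
coordinates of at most $L$ bits. Whenever it halts, it returns the complete
list of wide critical mixtures, with parameters correct to $p$ bits, with the
exact signatures of their Hessians, and in the exact order of their
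likelihoods. The exceptional set in Theorem~\ref{thm:main} can be chosen so
that, outside it, the algorithm halts within $N(M+p)^C$ bit operations.
\end{theorem}

If all data points are perturbed, as in smoothed analysis \cite{ST}, then the
variance floor can be dropped.

\begin{corollary}\label{cor:smooth}
Let the covariances be free or common, let $N\ge K$, and let
$0<\delta,\eta\le1/2$. Take any $N$ points in the unit ball, and add to each
coordinate an independent uniform element of $(\delta/G)\{0,\dots,G-1\}$.
Suppose that the resulting coordinates have at most $L$ bits, that
$\delta/G\ge2^{-L}$, and that $G\ge(NL/\delta\eta)^C$, where $C=C(k,n)$. With
probability at least $1-\eta$, the list of {\em all} critical mixtures can be
computed and certified as in Theorem~\ref{thm:alg}, in time
$(NLp/\delta\eta)^C$.
\end{corollary}

This list contains every proper local maximum. If the likelihood attains a
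global maximum, then the top entry is the maximum likelihood estimate (MLE),
and the computation proves that it is unique.

Am\'endola, Drton and Sturmfels \cite{ADS} showed that Gaussian mixtures have
no ML degree, and that two univariate components can already produce
arbitrarily many critical points. (In their example $R$ grows linearly with
the number of critical points they construct.) They suggested that certified
inference might be recovered from transcendental root bounds, like those used
in computational geometry \cite{CCKPY}. Our results carry out this program
for all $k$ and $n$, outside a small set of samples. Like an ML degree, the
bound in (a) concerns general data, and it is almost independent of the
sample size. Only $K$ observations need to be general. The other $N-K$ are
arbitrary.

Earlier results are of three kinds. First, Khovanskii's theory \cite{Kh}
bounds the number of non-degenerate solutions by $2^{O(N^2)}$, but does not
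separate them. Counts and finiteness theorems for the critical points of the
mixture {\em density} appear in \cite{AEH,AR}. Second, the nonparametric MLE
of a location mixture solves a concave problem, and its support size is
studied in \cite{HSW,PW}. The work closest to ours is by Polyanskiy and Sellke
\cite{PS}, who certify this estimator on the line for almost all data in a
suitable range; see also \cite{GM}. Their running time contains an
unquantified constant that depends on the data. Third, for finite mixtures,
Mezuman and Weiss \cite{MW} give convex upper bounds on the likelihood when
the components come from a finite list. Tosh and Dasgupta \cite{TD} prove
NP-hardness when the dimension is part of the input.

The main obstacle is that the likelihood equations degenerate where weights
vanish or components collide. Solutions close to these places must be
excluded, and the exclusion must be certified. Section~\ref{sec2} gives
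estimates that remain uniform there. Section~\ref{sec3} finds one well-behaved
sample in each cell of the grid. Section~\ref{sec4} shows that few cells can
also contain a bad sample, and proves both theorems. Section~\ref{sec5} proves
the corollary.

Several ideas are borrowed. Belkin and Sinha \cite{BS} applied Hilbert's basis
theorem and real algebraic geometry to the moments of mixtures. Analytic
inequalities are derived from division in an ideal in \cite{FY}. The use of
van der Corput's lemma for mixture likelihoods comes from \cite{PS}.
Polynomial approximation followed by semialgebraic geometry is Yomdin's method
\cite{YC}, and Li and Schmidt \cite{LS} used such a reduction to learn
Gaussian mixtures.

\section{Controlling Collisions}\label{sec2}

Throughout, $C$ is a constant depending only on $k$ and $n$, and $B$ is a
quantity of the form $2^{M^C}$. Both may change from one occurrence to the
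next. We use the following classical division theorem
\cite[Proposition~7.6.5]{Hor}.

\begin{theorem}[Division with bounds]
Let $A$ be a matrix of polynomials on $\CC^m$ and $\Omega$ a ball about $0$.
There are a neighborhood $\Omega'$ of $0$ and a constant $c$ such that, for
every $\zeta\in\CC^m$ and every holomorphic vector $u$ on $\zeta+\Omega$, some
holomorphic vector $v$ on $\zeta+\Omega'$ satisfies $Av=Au$ and
$\sup_{\zeta+\Omega'}|v|\le c(1+|\zeta|)^c\sup_{\zeta+\Omega}|Au|$.
\end{theorem}

Consider any family of polynomial vectors of the same length. Finitely many
members $A_1,\dots,A_s$ generate the same module as the whole family. If $Q$
is a linear combination of members of the family, then for every vector $w$,
\begin{equation}\label{eq:div}
|w\cdot Q(\zeta)|\;\le\;c\,(1+|\zeta|)^c\,
\sup_{\zeta+\Omega}|Q|\;\max_{l\le s}|w\cdot A_l(\zeta)|\enspace .
\end{equation}
The constant does not depend on $Q$. Hence (\ref{eq:div}) also holds for
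uniform limits of such combinations on $\zeta+\Omega$.

Let $\mathcal G$ be the set of functions
\[
g=\sum_{j=1}^{2k}\sum_{|b|\le2}w_{jb}\,
\partial_x^b\varphi(\,\cdot\,;\mu_j,\Sigma_j),\qquad
w_{jb}\in\RR,\quad|\mu_j|\le2R,\quad I\preceq\Sigma_j\preceq2R^2I .
\]
Derivatives of $\varphi$ with respect to $\mu$ and $\Sigma$ are multiples of
derivatives in $x$ of order one and two. So $\mathcal G$ contains all linear
combinations of two mixtures in this range and their first parameter
derivatives. For an integer $T$, let $\|g\|$ be the Euclidean norm of the
vector of moments $\int x^ag(x)\,dx$, $|a|\le T$. The point of the next lemma
is that it does not involve the coefficients $w_{jb}$. Near a collision these
can be arbitrarily larger than $\|g\|$.

\begin{lemma}\label{lem:mom}
There is $T=T(k,n)\ge1$ such that every $g\in\mathcal G$ satisfies:
\begin{enumerate}
\item[(i)] $|g(x)|\le R^Ce^{-|x|^2/(CR^2)}\|g\|$ for $x\in\CC^n$ with
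$|{\rm Im}\,x|\le1$.
\item[(ii)] $\max_{|a|\le T}|\partial^ag(x)|\ge e^{-R^C}\|g\|$ for real
$|x|\le R$.
\item[(iii)] $|(W*g)(x)-g(x)|\le R^C2^{-P}\|g\|$ for real $|x|\le R$. Here
$P\ge1$ is any integer, and $W$ is a rational polynomial of degree at most
$(R+P)^C$, independent of $g$ and computable in time $(R+P)^C$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\zeta=(\mu_j,\Sigma_j)_j$, and let $\Phi_\zeta(x)$ be the vector of the
functions $\partial^b\varphi(x;\mu_j,\Sigma_j)$, so that
$g=w\cdot\Phi_\zeta$. The moments of $\Phi_\zeta$ are polynomial vectors in
$\zeta$. Choose $T$ so that those of order at most $T$ generate their module.
For a small fixed ball $\Omega$, all $\zeta'\in\zeta+\Omega$, real $t$ and
$|{\rm Im}\,x|\le1$, the Gaussian formulas give
\begin{equation}\label{eq:env}
|\Phi_{\zeta'}(x)|\le Ce^{-|x|^2/(CR^2)},\qquad
|\widehat\Phi_{\zeta'}(t)|\le Ce^{-|t|^2/4}\enspace .
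\end{equation}

Convolution with $(2\pi)^{-n}\int_{[-q,q]^n}e^{it\cdot y}dt$ truncates the
Fourier transform to $[-q,q]^n$. For $q=CP$ it changes $\Phi_{\zeta'}$ by at
most $2^{-P-2}$ on the strip $|{\rm Im}\,x|\le1$. Replace this kernel by its
Taylor polynomial of degree $m-1$. The remainder is at most
$e^{Cq}(nq|y|)^m/m!$ on the strip. By (\ref{eq:env}), it contributes at most
$e^{CP}R^C\bigl(CP(P+R\sqrt m)/m\bigr)^m$ when $|x|\le R+P$. Take
$m=(R+P)^C$ and round the coefficients. This gives $W$ with
$|W*\Phi_{\zeta'}-\Phi_{\zeta'}|\le2^{-P}$ at all such $x$.

Now $(W*\Phi_{\zeta'})(x)$ is a linear combination of moments. Letting
$P\to\infty$, we see that $\Phi_{\zeta'}(x)$ is a uniform limit of such
combinations. So (\ref{eq:div}) applies to $\Phi_{\zeta'}(x)$ and to
$(W*\Phi_{\zeta'}-\Phi_{\zeta'})(x)$. This proves (i) and (iii).

For (ii), write $g(x+y)$ as a linear combination of the functions
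\[
y^b\exp\bigl(\beta_j\cdot y-y^{\sf T}S_jy/2\bigr),\qquad|b|\le2,
\]
where $S_j=\Sigma_j^{-1}$ and $|\beta_j|\le3R$. Their Taylor coefficients in
$y$ are polynomials in $(\beta_j,S_j)_j$. Enlarge $T$ so that the coefficient
vectors of order at most $T$ generate this second module. Then
(\ref{eq:div}) yields
\[
|g(x+y)|\le R^Ce^{CR(1+|y|)^2}\max_{|a|\le T}|\partial^ag(x)|\enspace .
\]
By (i), the complement of a suitable ball of radius $R^C$ contributes at most
$\|g\|/2$ to the moment vector. Hence $\|g\|\le R^C\sup|g|$, with the supremum
over that ball. The last two inequalities give (ii). \qed
\end{proof}

By (i) and Cauchy's estimates, the derivatives of $g$ of bounded order are at
most $R^C\|g\|$. Also, a mixture density $f\in\mathcal G$ satisfies $f\ge1/B$
on the ball $|x|\le R$. We next show that score functions are never too close
to constant.

\begin{lemma}\label{lem:vdc}
Let $f$ be a mixture density, and let $g$ satisfy $\int g=0$ and $\|g\|=1$.
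Suppose that their span lies in $\mathcal G$, and put $u=g/f$. If $X$ is
uniform on a cube of side $h/2$ in the ball $|x|\le R$, then for all
$\lambda,t>0$,
\[
\bigl|{\rm E}\,e^{i\lambda u(X)}\bigr|\le B\lambda^{-1/T}
\qquad\text{and}\qquad
\Pr\bigl(|\nabla u(X)|\le t\bigr)\le Bt^{1/T}.
\]
\end{lemma}

\begin{proof}
We may assume $\lambda\ge1\ge t$. Fix $x$ in the ball and put $c=u(x)$. The
zeroth moment of $g-cf$ is $-c$, so
\[
\|g-cf\|\ge\max\bigl(|c|,\,1-|c|\,\|f\|\bigr)\ge R^{-C}.
\]
Apply Lemma~\ref{lem:mom}(ii) to $g-cf=f\cdot(u-c)$. By the Leibniz rule,
there are a unit vector $e$ and an integer $1\le m\le T$ with
$|\partial_e^mu(x)|\ge1/B$. All derivatives of $u$ up to order $T+1$ are at
most $B$. So the cube splits into at most $B$ subcubes, on each of which
$|\partial_e^mu|\ge1/B$ for one choice of $e$ and $m$.

On each chord of a subcube parallel to $e$, van der Corput's lemma bounds
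$|\int e^{i\lambda u}|$ by $B\lambda^{-1/m}$. For $m=1$, integrate by parts
and use the bound on $\partial_e^2u$. The one-dimensional sublevel estimate
bounds the length of $\{|\partial_eu|\le t\}$ by $Bt^{1/T}$. For $m=1$ this
set is empty when $t<1/B$. Both estimates can be found in \cite{CCW}. Now
integrate over the chords, and divide by the volume of the cube, which is at
least $1/B$. \qed
\end{proof}

\section{Finding a Regular Sample}\label{sec3}

We need two facts from real algebraic geometry.
\begin{itemize}
\item {\em \L ojasiewicz inequality} \cite[Section~2.6]{BCR}. If $a,b$ are
continuous semialgebraic functions on a closed semialgebraic set, and $b=0$
implies $a=0$, then $|a(z)|^c\le c(1+|z|)^c|b(z)|$ for some $c$, provided
that $a$ is bounded.
\item {\em Covering bound} \cite[Chapter~5]{YC}. A semialgebraic set of
dimension $e$ in a ball of radius $s$, defined by polynomials whose degrees
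sum to at most $\Delta\ge2$, is covered by $\Delta^c(1+s/t)^e$ balls of
radius $t$. Here $c$ depends only on the ambient dimension.
\end{itemize}

Let $\Theta$ be the set of proper wide parameters. It has one piece for each
$r\le k$. After eliminating $\alpha_r$, each piece is an open semialgebraic
subset of some $\RR^D$. We treat the pieces separately, and we set
\[
K=T\,(2D_{\max}+1),
\]
where $D_{\max}$ is the largest of their dimensions. Let $\sep(\theta)$ be the
minimum of $1$ and the distance from $\theta$ to $\RR^D\setminus\Theta$. Let
$d(\theta,\theta')$ be the minimum of $1$ and the distances from $\theta$ to
the relabelings of $\theta'$. We put $d=1$ between different pieces.

Define $\Theta_R\subset\Theta$ by $|\mu_j|\le R$ and $\Sigma_j\preceq R^2I$.
Define $\Theta_R'$ in the same way, with $2R$ and $2R^2$. On the convex hull
of $\Theta_R'$, the derivatives of $\ell$ of bounded order, in $\theta$ and in
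the sample, are at most $B$. In terms of
$\gamma_{ij}=\alpha_j\varphi(x_i;\mu_j,\Sigma_j)/f_\theta(x_i)$, the
likelihood equations are
\begin{equation}\label{eq:em}
\begin{gathered}
N\alpha_j=\sum_i\gamma_{ij},\qquad N\alpha_j\mu_j=\sum_i\gamma_{ij}x_i,\\
N\alpha_j\Sigma_j=\sum_i\gamma_{ij}(x_i-\mu_j)(x_i-\mu_j)^{\sf T}.
\end{gathered}
\end{equation}
The last equation is summed over $j$ for a common covariance, and omitted for
known covariances. Thus all critical points in $\Theta$ lie in $\Theta_R$.

The gradient of $\ell$ is a poor measure of criticality near a collision.
Instead we use the {\em residual}
\[
\rho(\theta)=\max\Bigl\{\,\Bigl|\sum_{i=1}^N\frac{g(x_i)}{f_\theta(x_i)}\Bigr|
\;:\;g\in V_\theta,\ \|g\|\le1\Bigr\},\qquad
V_\theta=\{\partial_vf_\theta:v\in\RR^D\}.
\]
Distinct Gaussians are linearly independent over the polynomials, so
$v\mapsto\partial_vf_\theta$ is injective for $\theta\in\Theta$. By
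Lemma~\ref{lem:mom}(i), $\|\cdot\|$ is a norm on $V_\theta$. The residual
vanishes exactly at critical points, and $|\nabla\ell|\le R^C\rho$.

\begin{definition}\rm
A sample is {\em $\varepsilon$-regular} if:
\begin{enumerate}
\item[(R1)] For every $\theta\in\Theta_R$ with $\rho(\theta)\le\varepsilon$,
we have $\sep(\theta)\ge\varepsilon$, and all eigenvalues of
$\nabla^2\ell(\theta)$ are at least $\varepsilon$ in absolute value.
\item[(R2)] The log-likelihoods of distinct wide critical mixtures differ by
at least $\varepsilon$.
\end{enumerate}
\end{definition}

Both conditions become weaker as $\varepsilon$ decreases. We always assume
$\varepsilon\le\varepsilon_0=2^{-M^{C_0}}$, where $C_0$ is so large that
$\varepsilon_0^{-1/4}$ exceeds the derivative bounds above. Suppose that (R1)
holds. The Newton--Kantorovich theorem, with $1/\varepsilon$ as the bound on
the inverse Hessian, gives:
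\begin{enumerate}
\item[(N)] Every $\theta\in\Theta_R$ with $\rho(\theta)\le\varepsilon^4$ is
within $\rho(\theta)/\varepsilon^2$ of a critical point in $\Theta$. Distinct
critical points in $\Theta$ are at least $\varepsilon^2$ apart.
\end{enumerate}

\begin{proposition}\label{prop:cell}
There is $\varepsilon=2^{-M^C}$ with the following property. Given points
$x_{K+1},\dots,x_N$ and cubes $Q_1,\dots,Q_K$ of side $h$, all in the ball
$|x|\le R$, some choice of $x_i\in Q_i$ makes the sample
$\varepsilon$-regular.
\end{proposition}

\begin{proof}
Draw $x_1,\dots,x_K$ independently and uniformly from the concentric cubes of
side $h/2$. Fix $\theta\in\Theta_R'$ and an orthonormal basis $g_1,\dots,g_D$
of $V_\theta$. Then $\rho(\theta)$ is the length of the random vector
$\sum_i(g_l(x_i)/f_\theta(x_i))_{l\le D}$. Elements of $V_\theta$ have
integral zero. By Lemma~\ref{lem:vdc}, the characteristic function of this
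vector is at most $\min(1,B|\xi|^{-K/T})$ in modulus. Since $K/T>D$, the
vector has a density bounded by $B$. Hence
\begin{equation}\label{eq:ball}
\Pr\bigl(\rho(\theta)\le t\bigr)\le Bt^D ,
\end{equation}
no matter how close $\theta$ is to the boundary. We now choose thresholds
$\varepsilon_1,\dots,\varepsilon_4$ in turn, each of the form $1/B$.

\smallskip\noindent
{\em Step 1: the boundary.} Let $\Pi_\theta$ be the orthogonal projection onto
the space of moment vectors of elements of $V_\theta$. It is a bounded,
continuous, semialgebraic function on $\Theta$. For
$\theta,\theta'\in\Theta_R$ and $g\in V_\theta$ with $\|g\|\le1$, projection
gives $g'\in V_{\theta'}$ with $\|g'\|\le1$ and
$\|g-g'\|\le|\Pi_\theta-\Pi_{\theta'}|$. Lemma~\ref{lem:mom}(i), applied to
$g-g'$, shows that
\begin{equation}\label{eq:lip}
|\rho(\theta)-\rho(\theta')|\le
B\bigl(|\theta-\theta'|+|\Pi_\theta-\Pi_{\theta'}|\bigr).
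\end{equation}

Let $\Gamma$ be the graph of $\Pi$. Its frontier
$F=\overline\Gamma\setminus\Gamma$ has dimension at most $D-1$
\cite[Section~2.8]{BCR}, and it is the zero set of $\sep$ on
$\overline\Gamma$. If $F$ is empty, then $\sep=1$ and there is nothing to
prove. Otherwise, let $0<t\le1/2$. By the \L ojasiewicz inequality, every
$\theta\in\Theta_R$ with $\sep(\theta)\le(t/R)^C$ has $(\theta,\Pi_\theta)$
within $t$ of $F$. By the covering bound, this part of $\Gamma$ contains a
$4t$-net of size at most $Bt^{1-D}$. By (\ref{eq:ball}) and (\ref{eq:lip}),
the probability that $\rho\le t$ somewhere on it is at most
$Bt^{1-D}\cdot Bt^D\le Bt$. So, for a suitable $\varepsilon_1$, with
probability at least $9/10$,
\[
\theta\in\Theta_R,\ \ \rho(\theta)\le\varepsilon_1
\quad\Longrightarrow\quad\sep(\theta)\ge\varepsilon_1 .
\]

\noindent
{\em Step 2: the Hessian.} Let
$U=\{\theta\in\Theta_R':\sep(\theta)\ge\varepsilon_1/2\}$. The function
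$\min_{|v|=1}\|\partial_vf_\theta\|$ is continuous and semialgebraic on
$\overline\Theta$, and positive on $\Theta$. By the \L ojasiewicz inequality
it is at least $1/B$ on $U$. Thus $\rho\le B|\nabla\ell|$ on $U$, and
(\ref{eq:ball}) gives
\[
{\rm E}\,{\rm vol}\{\theta\in U:|\nabla\ell(\theta)|\le s\}\le Bs^D .
\]
Let $t\le\varepsilon_1/C$. Suppose that some $\theta\in\Theta_R$ has
$\sep(\theta)\ge\varepsilon_1$, $\rho(\theta)\le t^2$, and a Hessian
eigenvalue of modulus at most $t$. Take a box about $\theta$ with side $t$
along the eigenvector and sides $t^2$ across it. This box lies in $U$, has
volume $t^{2D-1}$, and satisfies $|\nabla\ell|\le Bt^2$. By Markov's
inequality, this happens with probability at most $Bt$. Therefore, for a
suitable $\varepsilon_2$, condition (R1) holds at level $\varepsilon_2$ with
probability at least $8/10$.

\smallskip\noindent
{\em Step 3: pairs of mixtures.} On this event, (N) shows that the parameters
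of distinct wide critical mixtures satisfy
\[
\min\bigl(\sep(\theta),\sep(\theta'),d(\theta,\theta')\bigr)\ge\varepsilon_2^2 .
\]
On $\overline\Theta\times\overline\Theta$, the left side vanishes whenever
$\|f_{\theta'}-f_\theta\|$ does. This follows from Lemma~\ref{lem:mom}(i) and
the linear independence of Gaussians. The \L ojasiewicz inequality gives
$\|f_{\theta'}-f_\theta\|\ge\varepsilon_3$ for such pairs.

Now fix any $\theta,\theta'\in\Theta_R$ with
$\|f_{\theta'}-f_\theta\|\ge\varepsilon_3$. Apply Lemma~\ref{lem:vdc} with
$f=f_\theta$ and $g$ proportional to $f_{\theta'}-f_\theta$. The quantity
\[
J(\theta,\theta')=\max_{i\le K}
\bigl|\nabla_x\log(f_{\theta'}/f_\theta)(x_i)\bigr|
\]
then satisfies $\Pr(J\le t)\le Bt^{K/T}$. It is $B$-Lipschitz in
$(\theta,\theta')$, and the set of these pairs has a $t$-net of size
$Bt^{-2D_{\max}}$. As $K/T=2D_{\max}+1$, with probability at least $9/10$ we
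have $J\ge\varepsilon_4$ for all these pairs simultaneously.

\smallskip\noindent
{\em Step 4: breaking ties.} Fix a sample $x^*$ for which the conclusions of
Steps 2 and 3 hold. The residual and the Hessian are $B$-Lipschitz in the
sample. So (R1) holds at level $\varepsilon_2/2$ on a cube
$Q^*\subset\prod Q_i$ of side $1/B$ about $x^*$. By (N), the sample $x^*$ has
at most $B$ critical points in $\Theta$. Shrink $Q^*$ by a factor $B$. By the
implicit function theorem, each of them extends to a branch $\theta(x)$ of
critical points on $Q^*$, with derivative at most $B$.

After a further such shrinking, these branches account for all critical points
in $\Theta$. Indeed, a critical point for $x$ has residual at most $B|x-x^*|$
for $x^*$. By (N) it is within $B|x-x^*|$ of a branch, and by (N) again it
lies on that branch.

Take two branches that define distinct mixtures, and let $\Lambda(x)$ be the
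difference of their log-likelihoods. Since $\nabla_\theta\ell=0$ along both,
\[
\nabla_{x_i}\Lambda=\nabla_x\log(f_{\theta'}/f_\theta)(x_i).
\]
By Step 3, one partial derivative of $\Lambda$ has modulus at least
$\varepsilon_4/n$ at $x^*$. After a last shrinking by a factor $B$, its
modulus is at least $\varepsilon_4/2n$ on all of $Q^*$. So
$\{|\Lambda|\le t\}$ fills at most a fraction $Bt$ of $Q^*$. There are at most
$B$ pairs of branches. For a suitable $t=1/B$, some point of $Q^*$ avoids all
these sets, and it satisfies (R2). \qed
\end{proof}

\section{Few Critical Points}\label{sec4}

So far we know nothing about the grid points themselves, which form a set of
measure zero. We now replace regularity by a semialgebraic condition of low
degree.

We use cylindrical algebraic decomposition \cite[Chapter~11]{BPR} with a fixed
number of variables. It eliminates quantifiers, and it finds a point in every
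connected component of a semialgebraic set. The number and degrees of the
output polynomials, and the number of output points, are polynomial in the
number and degrees of the input polynomials. For rational coefficients, it
runs in polynomial time.

\begin{lemma}\label{lem:approx}
Let $\varepsilon=2^{-P}$ and fix $x_{K+1},\dots,x_N$. There are semialgebraic
functions $\tilde\ell,\tilde H,\tilde\rho$ of $\theta\in\Theta_R$ and of
$x_1,\dots,x_K$ in the ball $|x|\le R$ that approximate
$\ell,\nabla^2\ell,\rho$ to within $\varepsilon^9$. They are defined by
formulas with $C$ variables and $(M+P)^C$ polynomials of degree at most
$(M+P)^C$. For $L$-bit data, these formulas have size $(M+P)^C$ and can be
computed in time $N(M+P)^C$.
\end{lemma}

\begin{proof}
Treat all $r$ weights as independent variables. Cut the ranges of the means,
the covariances and $x$ into half-open cubes of side $R^{-C}$. Cut the range
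of each weight into $[0,2^{-R^C})$ and $R^C$ intervals of the form
$[a,1.01a)$. Keep the product cells that meet the domain. There are at most
$R^C$ of them.

On the complex polydisc with the same center as a cell and four times its
radii, $f_\theta(x)$ differs from its central value by at most half of that
value. Indeed, the derivatives of $\log\varphi$ are at most $R^C$, so each
Gaussian changes by a factor close to $1$. So does each weight outside the
first interval. Weights in the first interval contribute a negligible part of
$f_\theta(x)$.

Hence $\log f_\theta(x)$ and $1/f_\theta(x)$ are holomorphic and bounded by
$B$ on the polydisc. All its radii are at least $1/B$. By Cauchy's estimates,
Taylor polynomials of degree $(M+P)^C$ approximate both functions on the cell,
together with two derivatives, to within $\varepsilon^9/B$. Their coefficients
can be computed to sufficient accuracy by power series arithmetic in time
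$(M+P)^C$.

Summing these polynomials over the sample gives $\tilde\ell$ and $\tilde H$.
To define $\tilde\rho$, replace $1/f_\theta$ by its Taylor polynomial and
$g(x_i)$ by $(W*g)(x_i)$ in the definition of $\rho$. For
$g=\partial_vf_\theta$, both $W*g$ and $\|g\|^2$ are polynomials in
$(\theta,v,x)$. By Lemma~\ref{lem:mom}(iii), a polynomial $W$ of degree
$(M+P)^C$ achieves the required accuracy for all $v$ with
$\|\partial_vf_\theta\|\le1$, however large $|v|$ is. The fixed data points
only add terms to the coefficients on each cell. \qed
\end{proof}

Say that a sample {\em passes the test at level $\varepsilon$} if, for all
$\theta,\theta'\in\Theta_R$:
\begin{enumerate}
\item[(T1)] If $\tilde\rho(\theta)\le\varepsilon/2$, then
$\sep(\theta)\ge\varepsilon$ and all eigenvalues of $\tilde H(\theta)$ are at
least $\varepsilon/2$ in absolute value.
\item[(T2)] If $\tilde\rho(\theta),\tilde\rho(\theta')\le\varepsilon^8$ and
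$d(\theta,\theta')\ge\varepsilon^3$, then
$|\tilde\ell(\theta)-\tilde\ell(\theta')|\ge\varepsilon/2$.
\end{enumerate}

\begin{lemma}\label{lem:test}
Let $\varepsilon=2^{-P}\le\varepsilon_0$. Every $\varepsilon$-regular sample
passes the test. Every sample that passes is $(\varepsilon/4)$-regular and has
at most $(M+P)^C$ critical points in $\Theta$. For $L$-bit data, these can be
listed to accuracy $32\varepsilon^6$ in time $N(M+P)^C$.
\end{lemma}

\begin{proof}
Let the sample be $\varepsilon$-regular. Then (T1) follows from (R1). By (N),
the points in (T2) are within $2\varepsilon^6$ of critical points. These
define distinct mixtures, since $d\ge\varepsilon^3$. So (R2) gives (T2).

Conversely, (T1) implies (R1) at level $\varepsilon/4$. By (N), distinct wide
critical mixtures have $d\ge\varepsilon^2/16\ge\varepsilon^3$. They also have
$\tilde\rho\le\varepsilon^9$. So (T2) implies (R2) at level $\varepsilon/4$.

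Finally, consider $Z=\{\theta\in\Theta_R:\tilde\rho(\theta)\le\varepsilon^8\}$.
This set contains all critical points in $\Theta$. By (N), it lies in the
union of the balls of radius $32\varepsilon^6$ about them, and these balls are
disjoint. Compute a set of at most $(M+P)^C$ points of $Z$ that meets every
connected component. Group together the points at distance less than
$\varepsilon^3$. The groups correspond bijectively to the critical points.
\qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:main}]
Take $\varepsilon=2^{-M^C}$ from Proposition~\ref{prop:cell}. Eliminate the
quantifiers from the test, with $(x_1,\dots,x_K)\in\RR^{nK}$ as free
variables. Let $\Psi$ be the product of the nonzero polynomials in the
resulting formula. Its degree is at most $M^C$.

Attach the cell $x+[0,h]^{nK}$ to each grid point $x$. By
Proposition~\ref{prop:cell} and Lemma~\ref{lem:test}, every cell contains a
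sample that passes. If $x$ fails, then $\Psi$ must vanish somewhere in its
cell. By the covering bound, the hypersurface $\{\Psi=0\}$ meets at most
$M^CG^{nK-1}$ cells. So all but a fraction $M^C/G$ of the grid points pass.
For these, Lemma~\ref{lem:test} gives (a) and $(\varepsilon/4)$-regularity.
Then (R1) gives (b), while (N) and (R2) give (c). \qed
\end{proof}

\begin{proof}[of Theorem \ref{thm:alg}]
Start with $P=M^{C_0}+p$ and decide the test at level $2^{-P}$. If it fails,
double $P$ and repeat. If it passes, list the critical points by
Lemma~\ref{lem:test}. Their accuracy $32\varepsilon^6$ is much finer than the
separations in (R1), (R2) and (N). So we can identify the relabelings, and
read off the Hessian signatures and the order of the likelihoods. A
non-exceptional sample is $2^{-M^C}$-regular, so the algorithm stops with
$P\le(M+p)^C$. \qed
\end{proof}

The exceptional set cannot be removed, even from the count in (a).

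\begin{example}\rm
Take $k=n=2$ with known covariances. Let the data be the vertices of a regular
$N$-gon of radius $2$ about the origin. Their covariance is $2I$. The balanced
mixture with means $\pm v$ beats the best single Gaussian by
\[
\sum_i\log\cosh(v\cdot x_i)-N|v|^2/2\;=\;N|v|^2/2+O(|v|^4).
\]
So a global maximizer has two distinct means with positive weights. At most
two rotations about the origin preserve this pair of means. Hence there are
at least $N/2$ critical mixtures, all tied for the maximum.

Now apply Theorem~\ref{thm:main} with $R=3$, $G=N$ and $h=N^{-2}$. It moves
only $K$ vertices, by at most $1/N$ in each coordinate. For a fraction of the
moves that tends to $1$ as $N\to\infty$, at most $(\log N)^C$ critical
mixtures remain.
\end{example}

\section{Removing the Variance Floor}\label{sec5}

With free covariances, the likelihood is unbounded as a component collapses.
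Critical points, however, stay away from such collapses. Let $\omega$ be the
least distance from a data point to the affine hull of $n$ others.

\begin{lemma}\label{lem:floor}
Let the covariances be free or common. Suppose that $N>kn$, that
$|x_i|\le1+\sqrt n$, and that $\omega>0$. Then every covariance eigenvalue
$\sigma^2$ of a critical mixture satisfies $\sigma\ge\omega^2/(CN)$.
\end{lemma}

\begin{proof}
Let $\sigma^2$ be the least eigenvalue of $\Sigma_j$. We may assume
$\sigma\le1$. Put $z_{il}=\Sigma_l^{-1/2}(x_i-\mu_l)$. By (\ref{eq:em}), we
have $\Sigma_l\preceq CI$ and $\sum_{i,l}\gamma_{il}|z_{il}|^2=nN$. For each
$i$ there is an $l$ with $\gamma_{il}\ge1/k$. Then $|z_{il}|^2\le knN$ and
$\alpha_l\ge1/(kN)$. Thus $f_\theta(x_i)\ge e^{-CN}$.

We claim that $|z_{ij}|^2\le CN/\sigma$ for at least $n+1$ indices $i$. For a
common covariance, the pigeonhole principle gives this for some $j$, which
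suffices. For free covariances, the weights
$\pi_i=\varphi(x_i;\mu_j,\Sigma_j)/(Nf_\theta(x_i))$ satisfy
\[
\sum_i\pi_i\binom{1}{z_{ij}}\binom{1}{z_{ij}}^{\!\sf T}=I_{n+1},\qquad
\pi_i\le\sigma^{-n}e^{CN-|z_{ij}|^2/2}.
\]
The terms with $|z_{ij}|^2>C'N/\sigma$ have total trace less than $1/2$, for a
large constant $C'$. The remaining terms therefore sum to a matrix of rank
$n+1$. This proves the claim.

These $n+1$ points lie in a slab of width $C\sqrt{N\sigma}$. Their barycentric
coordinates have gradients of length at most $1/\omega$. Expressing the
coordinate across the slab in terms of them shows that the width is at least
$\omega/(n+1)$. Hence $\omega^2\le CN\sigma$. \qed
\end{proof}

\begin{proof}[of Corollary \ref{cor:smooth}]
A perturbed point falls within $t$ of a given hyperplane with probability at
most $C(t/\delta+1/G)$. Hence
\[
\Pr(\omega<t)\le CN^{n+1}(t/\delta+1/G).
\]
This is at most $\eta/2$ for some $t=(\delta\eta/N)^C$, once $G$ is as large
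as assumed. The algorithm first verifies that $\omega\ge t$. It then
multiplies the data by a fixed integer $S$ of order $N/t^2$. Rescaling
preserves critical mixtures, and $N\ge K>kn$. By Lemma~\ref{lem:floor}, we can
choose $S$ so that they are now all wide.

Conditionally on $x_{K+1},\dots,x_N$, the rescaled sample is uniform on a grid
with $K$ moving points and $M\le(NL/\delta\eta)^C$. It is exceptional with
probability at most $M^C/G\le\eta/2$. Now apply Theorem~\ref{thm:alg}. \qed
\end{proof}

\section{Conclusion}

For fixed $k$ and $n$, data of bounded range and a variance floor, most
samples have few critical mixtures. These obey root bounds, and all of them
can be found with a certificate. The polynomial $\Psi$ plays the part of a
discriminant. Its degree is polynomial in $M$, and every exceptional grid
point lies in a cell that meets its zero set. We have not estimated the
constants $K$ and $C$, and we do not claim that the algorithm is practical.

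\begin{remark}\rm
Every rational sample with $N\ge K$ is close to one that the algorithm solves.
Place a very fine grid next to it, with $G$ larger than the bound $M^C$ in
Theorem~\ref{thm:main}. Then run the algorithm on all $G^{nK}$ grid points in
parallel, until one run halts. This deterministic procedure moves $K$
observations by at most $2^{-p}$, and it lists all wide critical mixtures of
the new sample in time $N(M+p)^C$.
\end{remark}

\begin{remark}\rm
The algorithm does not halt on a sample with an exact tie or a degenerate wide
critical point. Such coincidences are expressible in the real exponential
field, whose theory is decidable if Schanuel's conjecture holds \cite{MaW}.
We do not know whether they can be recognized unconditionally. We also do not
know whether the number of critical mixtures is polynomial in $N$ for
{\em every} sample.
\end{remark}

\begin{thebibliography}{99}

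\bibitem{ADS} Am\'endola, C., Drton, M., Sturmfels, B.: Maximum likelihood
estimates for Gaussian mixtures are transcendental. arXiv:1508.06958 (2015)

\bibitem{AEH} Am\'endola, C., Engstr\"om, A., Haase, C.: Maximum number of
modes of Gaussian mixtures. arXiv:1702.05066 (2017)

\bibitem{AR} Am\'endola, C., Rodriguez, J.I.: A ridgeline correspondence
criterion: the number of modes of a Gaussian mixture is finite.
arXiv:2608.28558 (2026)

\bibitem{BPR} Basu, S., Pollack, R., Roy, M.-F.: Algorithms in Real Algebraic
Geometry, 2nd edn. Springer (2006)

\bibitem{BS} Belkin, M., Sinha, K.: Polynomial learning of distribution
families. SIAM J. Comput. 44, 889--911 (2015)

\bibitem{BCR} Bochnak, J., Coste, M., Roy, M.-F.: Real Algebraic Geometry.
Springer (1998)

\bibitem{CCW} Carbery, A., Christ, M., Wright, J.: Multidimensional van der
Corput and sublevel set estimates. J. Amer. Math. Soc. 12, 981--1015 (1999)

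\bibitem{CCKPY} Chang, E.-C., Choi, S.W., Kwon, D., Park, H., Yap, C.:
Shortest path amidst disc obstacles is computable. Int. J. Comput. Geom. Appl.
16, 567--590 (2006)

\bibitem{FY} Fran\c{c}oise, J.-P., Yomdin, Y.: Bernstein inequalities and
applications to analytic geometry and differential equations. J. Funct. Anal.
146, 185--205 (1997)

\bibitem{GM} Gupta, P., Mukherjee, S.: Certified algorithms for Gaussian
location mixture NPMLEs via discretized gradient flows. arXiv:2611.19882
(2026)

\bibitem{HSW} Han, Y., Shen, Y., Wu, Y.: Self-regularization and structural
adaptation of NPMLE for Gaussian mixture models in all dimensions.
arXiv:2610.40566 (2026)

\bibitem{Hor} H\"ormander, L.: An Introduction to Complex Analysis in Several
Variables, 3rd edn. North-Holland (1990)

\bibitem{Kh} Khovanskii, A.G.: Fewnomials. American Mathematical Society
(1991)

\bibitem{LS} Li, J., Schmidt, L.: A nearly optimal and agnostic algorithm for
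properly learning a mixture of $k$ Gaussians, for any constant $k$.
arXiv:1506.01367 (2015)

\bibitem{MaW} Macintyre, A., Wilkie, A.J.: On the decidability of the real
exponential field. In: Kreiseliana, pp. 441--467. A K Peters (1996)

\bibitem{MW} Mezuman, E., Weiss, Y.: A tight convex upper bound on the
likelihood of a finite mixture. arXiv:1608.05275 (2016)

\bibitem{PS} Polyanskiy, Y., Sellke, M.: Nonparametric MLE for Gaussian
location mixtures: certified computation and generic behavior.
arXiv:2503.20193 (2025)

\bibitem{PW} Polyanskiy, Y., Wu, Y.: Self-regularizing property of
nonparametric maximum likelihood estimator in mixture models.
arXiv:2008.08244 (2020)

\bibitem{ST} Spielman, D., Teng, S.-H.: Smoothed analysis of algorithms: why
the simplex algorithm usually takes polynomial time. J. ACM 51, 385--463
(2004)

\bibitem{TD} Tosh, C., Dasgupta, S.: Maximum likelihood estimation for
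mixtures of spherical Gaussians is NP-hard. J. Mach. Learn. Res. 18(175),
1--11 (2018)

\bibitem{YC} Yomdin, Y., Comte, G.: Tame Geometry with Application in Smooth
Analysis. Lecture Notes in Mathematics 1834. Springer (2004)

\end{thebibliography}

\end{document}
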